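# Variable selection in model-based clustering: A convexity proof of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maugis, Celeux and Martin-Magniette proved that a BIC criterion recovers the relevant, redundant and independent variables of their SRUW clustering model. Their theorem assumes that the model is well specified and identifiable, that the number of clusters and the variance forms are known, and that the estimators stay in compact subsets of the identifiable parameter sets. We give a short proof under the same assumptions. The likelihood is a convex function of the coefficients of the Gaussian exponents, so its maximum over the wrong models is bounded by an integral. Markov's inequality applied to this integral proves the theorem, with an exponentially small error probability. No covering argument or law of large numbers is needed. The same exponents give a direct proof of identifiability for mixtures with at least two components and positive proportions.

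**Key-words:** Variable selection, Model-based clustering, Gaussian mixtures, BIC, Convexity, Hellinger affinity

## 1 Introduction

When a Gaussian mixture is used for clustering, deciding which variables carry the clusters is a model choice problem. Law et al. (2004) took the remaining variables to be independent of the clustering variables. Raftery and Dean (2006) regressed them on all the clustering variables, and the SR model of Maugis et al. (2009a) regresses them on a subset. In the SRUW model of Maugis et al. (2009b), regressed and independent variables occur together. The main theorem of that paper states that, under a well-specification assumption and a compactness assumption, BIC finds the role of every variable with probability tending to one. Ho et al. (2025) have extended this theory to data missing not at random.

The proof of Maugis et al. (2009b) computes the limit of the normalized maximum loglikelihood in every competing model. It relies on a convergence result for maximized loglikelihoods from Maugis (2008). Checking the hypotheses of that result takes two-sided bounds on three logdensities and a moment calculation. Identifiability is in turn deduced from a separate theorem on the SR model. The classical alternative is the method of Wald (1949), streamlined by Chen (2017). It covers the parameter set by small balls, controls the expected logarithm of the supremum of the density on each ball, and applies the law of large numbers ball by ball.

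We use instead a special feature of Gaussian mixtures. Every competing density has the form $\sum_k e^{q_k}$, where the $q_k$ are quadratic polynomials. If the coefficients of these polynomials vary freely, without the constraint that the total mass be one, then the square root of the likelihood is convex. A convex function is at most its average over a ball centered at the point considered. Hence a single integral dominates all the wrong models, and its expectation is obtained by exchanging two integrals.

The other ingredients are known. The use of Markov's inequality on a power of a likelihood ratio goes back to Chernoff (1952). It is standard for penalized likelihood over countable families (Barron and Cover, 1991; Brinda and Klusowski, 2018). Walker and Hjort (2001) integrate the square root of the likelihood ratio to prove Bayesian consistency. Convexity is also a familiar substitute for uniformity arguments when a convex criterion is minimized (Pollard, 1991). The step proposed here is to use convexity in the unnormalized exponents to pass from the maximized mixture likelihood to an integrated one.

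Sections 2 and 3 recall the model and the criterion. Section 4 proves identifiability and states the consistency theorem, whose scope is discussed in Section 5. The consistency proof is in Appendix A. No result of the papers cited above is assumed.

## 2 The variable selection model

The observations $\mathbf y_1,\dots,\mathbf y_n$ are independent row vectors of $\mathbb R^Q$ with common density $h$. A variable partition $\mathbf V=(S,R,U,W)$ splits $\{1,\dots,Q\}$ into relevant variables $S\neq\emptyset$, redundant variables $U$ and independent variables $W$. It also specifies a set of regressors $R\subseteq S$, which is empty exactly when $U$ is empty. The finite set of such partitions is denoted $\mathcal V$.

Let $\Phi(\cdot|\mu,\Sigma)$ be the Gaussian density with mean $\mu$ and positive definite variance matrix $\Sigma$. The model $(K,m,r,l,\mathbf V)$ consists of the densities

$$
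f(x|\theta)=\sum_{k=1}^K p_k\varphi_k(x),\qquad
\varphi_k(x)=\Phi(x^S|\mu_k,\Sigma_k)\,\Phi(x^U|a+x^R\beta,\Omega)\,\Phi(x^W|\gamma,\tau),
$$

where a factor indexed by an empty set equals one. Here $\theta=(\alpha,a,\beta,\Omega,\gamma,\tau)$ and $\alpha=(p_k,\mu_k,\Sigma_k)_{k\le K}$. The proportions $p_k$ are positive and sum to one. (Null proportions are covered at the end of Appendix A.) The mixture form $m$ is a constraint on $\alpha$. The form $r$ declares $\Omega$ spherical, diagonal or general, and the form $l$ declares $\tau$ spherical or diagonal.

Each $\varphi_k$ is a nondegenerate Gaussian density on $\mathbb R^Q$, since it is the density of an invertible affine image of independent Gaussian blocks. This view of the model as a mixture on all the variables is also used by Maugis et al. (2009a) and Ho et al. (2025). It gives

$$
f(x|\theta)=\sum_{k=1}^K e^{q_k(x)},\qquad q_k=\ln(p_k\varphi_k). \tag{1}
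$$

Each $q_k$ is a polynomial of degree two with negative definite quadratic part, and its coefficients are continuous in $\theta$.

## 3 Model selection criterion

Following Maugis et al. (2009b), let $\Theta_{(K,m,r,l,\mathbf V)}$ be the set of parameters of the model which satisfy three conditions.

* **(i)** The couples $(\mu_k,\Sigma_k)$ are distinct. For every nonempty $s\subsetneq S$, the conditional law of $x^{S\setminus s}$ given $x^s$ under $\Phi(\cdot|\mu_k,\Sigma_k)$ is not the same for all $k$.
* **(ii)** If $U\neq\emptyset$, the matrix $\beta$ has no zero row and no zero column.
* **(iii)** The forms $r$ and $l$ are exact: a matrix declared diagonal is not spherical, and a matrix declared general is not diagonal.

Condition (i) is their condition (8), which describes each conditional law by its intercept, regression matrix and residual variance.

Fix $(K_0,m_0,r_0,l_0)$ and write $\Theta_{\mathbf V}$ for $\Theta_{(K_0,m_0,r_0,l_0,\mathbf V)}$. Partitions for which this set is empty are discarded. Let $\hat\theta_{\mathbf V}$ maximize the likelihood over $\Theta_{\mathbf V}$, and let $\Xi_{\mathbf V}$ be the number of free parameters. The selected partition $\hat{\mathbf V}$ is any maximizer of

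$$
\operatorname{crit}(\mathbf V)=2\sum_{i=1}^n\ln f(\mathbf y_i|\hat\theta_{\mathbf V})-\Xi_{\mathbf V}\ln n. \tag{2}
$$

## 4 Theoretical properties

Both results of this section rest on representation (1). Identifiability comes from the differences of the exponents, and consistency from convexity in their coefficients.

### 4.1 Identifiability

**Theorem 1.** *Let $K\ge2$. Suppose that $\theta\in\Theta_{(K,m,r,l,\mathbf V)}$ and $\theta^\star\in\Theta_{(K^\star,m^\star,r^\star,l^\star,\mathbf V^\star)}$ define the same density. Then $K=K^\star$, $\mathbf V=\mathbf V^\star$, and $\theta=\theta^\star$ up to the order of the components. Consequently $r=r^\star$ if $U\ne\emptyset$, $l=l^\star$ if $W\neq\emptyset$, and $m=m^\star$ if each mixture is assigned to one form only.*

The provisos are implicit in Maugis et al. (2009b) and cannot be dropped. An empty block has no form, and the usual mixture forms are nested. For $K=1$, the law $\mathcal N(0,I_2)$ is obtained with both $S=\{1\}$ and $S=\{2\}$.

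*Proof.* The $\varphi_k$ are distinct, since their marginals on $S$ are. By Lemma 1 below, the density therefore determines $K$ and the couples $(p_k,\varphi_k)$ up to order.

We claim that $S$ equals the set $s$ of variables appearing in at least one of the polynomials $q_k-q_{k'}$. The last two factors of $\varphi_k$ cancel in these differences, so $s\subseteq S$. Also $s\neq\emptyset$, because the distinct densities $\varphi_1$ and $\varphi_2$ are not proportional. By the definition of $s$, there are positive functions $\psi_k$ such that

$$
\Phi(x^S|\mu_k,\Sigma_k)=\psi_k(x^s)\,\Phi(x^S|\mu_1,\Sigma_1).
$$

The factor $\psi_k(x^s)$ cancels on conditioning on $x^s$. All the components thus have the same conditional law given $x^s$, and (i) forces $s=S$.

So $S$ is determined, and the marginals of the $\varphi_k$ on $S$ give the $(\mu_k,\Sigma_k)$. Under any $\varphi_k$, the law of $x^{S^c}$ given $x^S$ has mean $(a+x^R\beta,\gamma)$ and variance matrix $\operatorname{diag}(\Omega,\tau)$. As in the original proof, (ii) now separates the roles: $U$ is the set of nonconstant coordinates of this mean, and $R$ is the set of variables on which it depends. This determines $W$ and $(a,\beta,\Omega,\gamma,\tau)$. Finally, $r$ and $l$ are read from $\Omega$ and $\tau$ by (iii), and $m$ is read from $\alpha$. $\square$

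The lemma is due to Yakowitz and Spragins (1968). We include a proof by tail comparison, in the manner of Teicher (1963).

**Lemma 1.** *Distinct nondegenerate Gaussian densities on $\mathbb R^Q$ are linearly independent.*

*Proof.* Suppose that $\sum_{j=1}^J c_j\varphi_j=0$, with distinct $\varphi_j$ and all $c_j\ne0$. For $i\neq j$, the polynomial $P_{ij}=\ln(\varphi_i/\varphi_j)$ is not constant. Choose a point $v$ at which the nonzero polynomial $\prod_{i<j}(P_{ij}-P_{ij}(0))$ does not vanish. Each $t\mapsto P_{ij}(tv)$ is then a nonconstant polynomial, so it tends to $\pm\infty$ as $t\to+\infty$. One of the densities, say $\varphi_1$, is thus eventually the largest along this ray, and $\varphi_j(tv)/\varphi_1(tv)\to0$ for $j\neq1$. Dividing the relation by $\varphi_1(tv)$ gives $c_1=0$ in the limit, a contradiction. $\square$

### 4.2 Consistency of the criterion

Two assumptions are made.

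* **(H1)** The quadruplet $(K_0,m_0,r_0,l_0)$ is known, and there is a unique partition $\mathbf V_0$ such that $h=f(\cdot|\theta_0)$ for some $\theta_0\in\Theta_{\mathbf V_0}$.
* **(H2)** For every $\mathbf V$, the estimator $\hat\theta_{\mathbf V}$ belongs to a fixed compact set $\Theta'_{\mathbf V}\subseteq\Theta_{\mathbf V}$.

When $K_0\geq2$, the uniqueness in (H1) is automatic by Theorem 1. Both assumptions are contained in those of the same names in Maugis et al. (2009b). Their (H2) also places a Kullback–Leibler minimizer in each $\Theta'_{\mathbf V}$, which is not needed here. The following statement therefore includes their Theorem 2.

**Theorem 2.** *Under (H1) and (H2), there are constants $D<\infty$ and $\kappa\in(0,1)$, depending on $h$ and on the sets $\Theta'_{\mathbf V}$, such that for all $n\geq1$*

$$
P(\hat{\mathbf V}\neq\mathbf V_0)\le D\,n^{\Xi_{\mathbf V_0}/4}\,\kappa^n .
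$$

*In particular, $P(\hat{\mathbf V}=\mathbf V_0)\to1$ as $n\to\infty$.*

Appendix A contains the proof. Since the bound is summable, the Borel–Cantelli lemma also shows that, almost surely, $\hat{\mathbf V}=\mathbf V_0$ for all large $n$.

## 5 Discussion

Consistency does not require the limit of any maximized likelihood. In the true model, it is enough that $\theta_0$ is a candidate. In the wrong models only an upper bound is needed, and convexity supplies it for every sample.

The proof also shows how strong (H2) is. Compactness inside the identifiable sets keeps every wrong model at a positive Hellinger distance from $h$. As a result, any deterministic penalty of order $o(n)$ is consistent, since it only changes the factor $n^{\Xi_{\mathbf V_0}/4}$ into $e^{o(n)}$. Like the original theorem, Theorem 2 does not cover overfitted models whose superfluous coefficients may approach zero.

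## A Proof of the consistency theorem

*Proof.* Identify the $K_0$-tuples $q=(q_1,\dots,q_{K_0})$ of polynomials of degree at most two on $\mathbb R^Q$ with a Euclidean space, through their coefficients. Write $|\cdot|$ for volume in this space. For every such $q$, set

$$
f_q=\sum_{k=1}^{K_0}e^{q_k},\qquad
Z_n(q)=\prod_{i=1}^n\sqrt{\frac{f_q(\mathbf y_i)}{h(\mathbf y_i)}},\qquad
A(q)=\int\sqrt{f_q(x)h(x)}\,dx .
$$

The function $f_q$ need not have integral one. By independence, $\mathbb E[Z_n(q)]=A(q)^n$.

Let $C$ be the set of tuples obtained by (1) from the parameters in the sets $\Theta'_{\mathbf V}$, $\mathbf V\neq\mathbf V_0$. It is compact, as a finite union of continuous images of compact sets. We may assume that it is nonempty.

*Step 1: the affinity $A$ is less than one near $C$.* For $q\in C$, the function $f_q$ is a probability density, and it differs from $h$ by (H1). Hence

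$$
A(q)=1-\tfrac12\int\big(\sqrt{f_q}-\sqrt h\big)^2<1 .
$$

The tuples with negative definite quadratic parts form an open set containing $C$. On this set $A$ is continuous by dominated convergence, because $h$ is bounded and a bound $f_q(x)\le Me^{-c\|x\|^2}$, with $c>0$, holds locally uniformly in $q$. Since $C$ is compact, there is a closed ball $B$ centered at $0$, of positive radius, such that

$$
\kappa:=\max_{q\in C+B}A(q)<1 .
$$

*Step 2: an integral dominates $Z_n$ on $C$.* Each $q_k(\mathbf y_i)$ is linear in $q$, and $z\mapsto\ln\sum_ke^{z_k}$ is convex by Hölder's inequality. So $\ln Z_n$ is convex, and hence so is $Z_n$. Averaging the inequality $Z_n(q)\le\frac12\{Z_n(q+b)+Z_n(q-b)\}$ over $b\in B$ gives, for every $q\in C$,

$$
Z_n(q)\le\frac1{|B|}\int_{q+B}Z_n(u)\,du\le\frac1{|B|}\int_{C+B}Z_n(u)\,du=:I_n . \tag{3}
$$

*Step 3: a wrong selection makes this integral large.* Since $\theta_0\in\Theta_{\mathbf V_0}$,

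$$
\operatorname{crit}(\hat{\mathbf V})\ge\operatorname{crit}(\mathbf V_0)\ge2\sum_{i=1}^n\ln h(\mathbf y_i)-\Xi_{\mathbf V_0}\ln n .
$$

By (2), the tuple $\hat q$ associated with $\hat\theta_{\hat{\mathbf V}}$ therefore satisfies $4\ln Z_n(\hat q)\ge-\Xi_{\mathbf V_0}\ln n$. If $\hat{\mathbf V}\ne\mathbf V_0$, then $\hat q\in C$ by (H2), and (3) yields $I_n\ge n^{-\Xi_{\mathbf V_0}/4}$. Markov's inequality and Tonelli's theorem now give

$$
P(\hat{\mathbf V}\ne\mathbf V_0)\le n^{\Xi_{\mathbf V_0}/4}\,\mathbb E[I_n]
=\frac{n^{\Xi_{\mathbf V_0}/4}}{|B|}\int_{C+B}A(u)^n\,du
\le\frac{|C+B|}{|B|}\,n^{\Xi_{\mathbf V_0}/4}\,\kappa^n .\qquad\square
$$

**Remark:** Identifiability of $\theta$ requires positive proportions, but the original (H2) is written with the closed simplex. Theorem 2 remains true if null proportions are admitted in the sets $\Theta_{\mathbf V}$.

To see this, note that $\theta\mapsto\int\sqrt{f(\cdot|\theta)h}$ is continuous and less than one on the wrong sets $\Theta'_{\mathbf V}$, as in Step 1. Its maximum there is some $\kappa_0<1$. Choose $\varepsilon>0$ with $\kappa_0+\sqrt{K_0\varepsilon}<1$, and define $C$ and $\hat q$ through $q_k=\ln\{(p_k+\varepsilon)\varphi_k\}$. Then $C$ is compact and $f_q=f(\cdot|\theta)+\varepsilon\sum_k\varphi_k$. Subadditivity of the square root and the Cauchy–Schwarz inequality give $A\le\kappa_0+\sqrt{K_0\varepsilon}<1$ on $C$. The change can only increase $Z_n(\hat q)$, so the rest of the proof applies as written.
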